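# Probabilistic Hill-Climbing from a Censored Log

Claude

*Autonomous unpublished manuscript*

**Abstract:** The PALO algorithm of Cohen, Greiner and Schuurmans uses random queries to climb to an $\epsilon$-local optimum of an expected utility, with high confidence that every step is a true improvement. With scores in $[0,1]$ and $d\ge2$ neighbors per element, it can consume on the order of $\epsilon^{-3}\ln d$ samples. We determine how far this cost can be reduced when the log of queries may be incomplete: a censor who sees the whole sample may erase, but not alter, a fraction $\eta\le\epsilon/4$ of it. For small $\epsilon$ and confidence $3/4$, the worst-case number of samples needed for PALO's guarantee is
$$\frac{\ln d}{\epsilon^2}\Big(1+\frac{\eta}{\epsilon^{3/2}}\Big),$$
up to a factor polylogarithmic in $1/\epsilon$. The optimal exponent of $1/\epsilon$ is therefore $5/2$ whenever $\eta/\epsilon$ is a constant in $(0,1/4]$. The lower bound holds for all algorithms, and the upper bound is attained in polynomial time.

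## 1 Introduction

A hill-climbing learner that does not know the query distribution must pay for its decisions with samples. PALO [CGS94] draws a new batch of about $\epsilon^{-2}\ln d$ queries for each step. A climb can have on the order of $1/\epsilon$ steps, so the total can be cubic in $1/\epsilon$.

Work on adaptive data analysis shows that samples can be reused. Adding noise lets one answer $k$ adaptive statistical queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ samples [DFH+15, BNS+16]. For the closely related leaderboard problem, this lowered the exponent from $3$ [BH15] to $5/2$ [Har17]. The general lower bounds [HU14, SU15] give only $\sqrt k/\alpha$, which at $k=1/\alpha$ is less than the cost of a single query. They also use an analyst with private information [NST23], whereas a climber may know its whole search space. Stronger lower bounds are known for restricted mechanisms [WLF16, LT25].

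These results assume a complete sample. PALO, however, is meant to learn from the queries that a user happens to pose [CGS94, Note 6], and a record of such queries can have gaps. We ask how much of PALO's cost can be saved if a few entries may be missing, for reasons that depend on the sample. This is *adaptive subtractive contamination* [BLMT22, BV24]. Blanc and Valiant [BV24] give a general way of coping with it, which raises the sample size to the fourth power. Dependence of the contamination on the sample is known to have a polynomial cost in support-size estimation [BV24] and, with inserted points, in mean testing [CHL+23].

Our main result is a lower bound. Take $\eta=\epsilon/1000$, so that the erasures change the measured gain of a step by a negligible part of the tolerance. Even so, every algorithm with PALO's guarantee needs $\epsilon^{-5/2}\ln d$ samples in the worst case, up to logarithms of $1/\epsilon$. With no erasures, the exponent is $2$. We also give an algorithm, RELAY, that matches the lower bound up to such logarithms for every $\eta\le\epsilon/4$.

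Section 2 defines the problem. Section 3 states the bounds, explains the ideas behind them and adds some extensions. The conclusion applies the lower bound to leaderboards. The proofs are in the appendices.

## 2 Framework

A *landscape* consists of a set of performance elements, an initial element $\mathrm{PE}_1$, a set $\mathcal T$ of at most $d$ transformations of elements, a countable set $\mathcal Q$ of queries, and a scoring function $c(\mathrm{PE},q)\in[0,1]$. (For scores in an interval of length $\lambda$, replace $\epsilon$ by $\epsilon/\lambda$.) Queries follow an unknown distribution $Pr$, and $\mathrm C[\mathrm{PE}]=E[c(\mathrm{PE},q)]$. We write
$$f_{\mathrm{PE},\tau}(q)=c(\tau(\mathrm{PE}),q)-c(\mathrm{PE},q),$$
and call the mean of this function the *gain* of $\tau$ at PE.

A sequence $\mathrm{PE}_1,\dots,\mathrm{PE}_m$, each obtained from its predecessor by one transformation, is a *valid climb* if

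1. $\mathrm C[\mathrm{PE}_{j+1}]>\mathrm C[\mathrm{PE}_j]$ for all $j<m$; and
2. $\mathrm C[\mathrm{PE}_m]\ge \mathrm C[\tau(\mathrm{PE}_m)]-\epsilon$ for all $\tau\in\mathcal T$.

These are the two conclusions of [CGS94, Theorem 1].

An *$\eta$-censor* is a possibly randomized rule that inspects $n$ independent draws from $Pr$ and replaces at most $\eta n$ of them by a blank. The rule may be tailored to $Pr$. The resulting list is the *log*. A *climber* is any randomized map from logs to sequences of elements.

Let $n^*(\epsilon,\eta,d)$ be the least $n$ such that every landscape has a climber that, for every $Pr$ and every $\eta$-censor, turns a log of length $n$ into a valid climb with probability at least $3/4$. The climber may depend on the landscape. In particular, it may score all elements, visited or not, on all queries.

## 3 The Cost of Censoring

### 3.1 The Lower Bound

**Theorem 1** *There are absolute constants $c_0,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $0\le\eta\le\epsilon$ and $d\ge1/\epsilon$,*
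$$n^*(\epsilon,\eta,d)\ \ge\ c_0\,\frac{\ln d}{\epsilon^2}\Big(1+\frac{\eta}{\epsilon^{3/2}}\Big).$$
*For $2\le d<1/\epsilon$, the same holds with $c_0$ replaced by $c_0/\ln^{5/4}(1/\epsilon)$.* $\Box$

Here is the idea of the proof, which is in Appendix A. A climb of $k\approx1/\epsilon$ steps records about $k\ln d$ bits. We build a landscape in which every valid climb records, approximately, which of about $k\ln d$ rare kinds of query occur in the log. Because their effects add up, each kind needs probability only $w\approx\epsilon/(\sqrt k\ln d)$. The censor can afford to erase $r\approx\eta/w$ kinds completely. It can therefore write a message of $r$ bits into the path, and the climber cannot tell which part of the path carries it.

The message selects a statistic whose true mean is of order $\pm\sqrt{r/n}$, but about whose sign the log contains no information. The last steps of the climb require that sign unless $\sqrt{r/n}=O(\epsilon)$. This forces $n\gtrsim r/\epsilon^2\approx\eta\,\epsilon^{-7/2}\ln d$.

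Placing about $1/\epsilon$ questions on a rising staircase follows [Har17], and adding up selected random vectors follows the boosting attack of [BH15]. Using sample-dependent corruption to cancel a telltale correlation is in the spirit of [CHL+23].

### 3.2 RELAY's Behavior and Code

RELAY, shown in Figure 1, cuts the log into $L$ blocks and bases its moves on the first. That block may become badly overfitted. RELAY therefore keeps, for each $i<L$, a function $h_i$ that predicts the difference between blocks $i$ and $i+1$. These corrections telescope, so the first block can stand in for the last, which has almost no influence on the run.

Increase $\eta$ to $\epsilon^{3/2}/4$ if it is smaller, and set
$$k=\lfloor 8/\epsilon\rfloor+1,\qquad L=\lceil\log_2k\rceil+1,\qquad T_i=2^{L-i},\qquad N=2kL,\qquad \gamma=\frac{\epsilon}{48L},$$
$$\ell=\ln\frac{10dN}{\delta},\qquad \beta=\frac\ell\gamma,\qquad r=\big\lceil\beta\eta L\sqrt N\big\rceil,\qquad n_0=\Big\lceil\frac{125\,\ell+2r\ln(10/\eta)}{\gamma^2}\Big\rceil. \tag{1}$$
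We write $\tilde P_if$ for the average of $f$ over the $n_0$ entries of block $i$, with blanks contributing $0$. To *select* among options is to draw one with probability proportional to $\exp(\beta\cdot\text{value})$.

---

Algorithm RELAY($\mathrm{PE}_1,\epsilon,\delta,\eta,c(\cdot,\cdot),\mathcal T$)

Shuffle a log of length $n=Ln_0$ uniformly, and cut it into $L$ blocks of equal size

$h_1,\dots,h_{L-1}\leftarrow0$

For $j\leftarrow1..k$ do

$\quad F\leftarrow\{\pm f_{\mathrm{PE}_j,\tau}:\tau\in\mathcal T\}$

$\quad$For $i\leftarrow1..L-1$ do [*link $i$*]

$\qquad$Repeat until "stop" is selected:

$\qquad\quad$select among the $f\in F$, of value $\tilde P_{i+1}f-\tilde P_if-\tilde P_1(h_if)$, and "stop", of value $2\gamma$

$\qquad\quad$**if** $f$ is selected **then** $h_i\leftarrow h_i+\gamma f$, and abort if $h_i$ has now been updated $T_i$ times

$\quad$Select among the $\tau\in\mathcal T$, of value $\tilde P_1\big((1+\sum_ih_i)f_{\mathrm{PE}_j,\tau}\big)$, and "stop", of value $\epsilon/2$

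$\quad$**If** $\tau$ is selected **then** $\mathrm{PE}_{j+1}\leftarrow\tau(\mathrm{PE}_j)$ **else** return $\mathrm{PE}_1,\dots,\mathrm{PE}_j$

End For

Abort

Figure 1: Code for RELAY

---

**Theorem 2** *Let $0<\epsilon,\delta<1$ and $0\le\eta\le\epsilon/4$. For every landscape, distribution and $\eta$-censor, RELAY returns a valid climb with probability at least $1-\delta$, from a log of length*
$$O\Big(\ln^8\frac2\epsilon\cdot\frac{\ln(2d/\delta)}{\epsilon^2}\Big(1+\frac\eta{\epsilon^{3/2}}\Big)\Big).$$
*It scores only the elements it visits and their neighbors. Counting each score as one operation, it runs in time polynomial in $d$, $1/\epsilon$ and $\ln(1/\delta)$.* $\Box$

The selection rule is the exponential mechanism [MT07], and the correction loop resembles private multiplicative weights [HR10]. Chains of blocks that correct one another by reweighting also appear in recent work on adaptive data analysis [GLL+26]. We claim no novelty for the case $\eta=0$.

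The new difficulty is that the censor sees the last block, and can pass information about it to RELAY by erasing entries of other blocks. Appendix B bounds this information. It shows that erasing any $\eta n$ entries can be imitated, at a controlled cost in likelihood, by giving large negative weights to only $r$ entries. Up to logarithms, this $r$ is the length of the message in the lower bound.

### 3.3 Notes and Extensions

**Note#1.** A rate $\eta$ of order $\epsilon$ is the most that can be tolerated. Let $q\in\{0,1\}$, let $\mathrm{PE}_1$ score $1-q$, and let its only neighbor score $q$. A valid climb must stay if $Pr(1)=\frac12$ and must move if $Pr(1)=\frac12+\epsilon$. Erasing probability mass $\epsilon$ of zeros in the first case, and of ones in the second, makes the logs identically distributed. If $\eta\ge10\epsilon$, this exceeds the budget with probability at most $1/10$, so no sample size suffices.

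**Note#2.** The term $\eta/\epsilon^{3/2}$ is caused by the censor's view of the sample. Suppose instead that each query is erased independently, with a probability that depends only on that query and is at most $\epsilon/4$ on average. Treat the blank as a query on which all elements score $0$. The log is then a complete sample from a distribution whose gains are within $\epsilon/4$ of the true ones. The margins in Equation 8 absorb this difference, so RELAY succeeds with the sample size for $\eta=0$.

**Note#3.** Theorem 1 uses both requirements on a valid climb. It makes no claim about algorithms that only have to name an $\epsilon$-local optimum. Its constants are very small, and we have not tried to improve them.

**Note#4.** The construction also applies to general adaptive data analysis. There, a mechanism holds the log and must estimate the means of adaptively chosen functions from $\mathcal Q$ to $[0,1]$.

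**Theorem 3** *There are absolute constants $c_2,k_2>0$ such that the following holds for $k_2\le k\le10^{-4}\alpha^{-2}$ and $0\le\eta\le\alpha$. Suppose that a mechanism estimates $k$ adaptively chosen means, all within $\alpha$ with probability at least $3/4$, for every finite $\mathcal Q$, distribution, analyst and $\eta$-censor. Then its log has length $n\ge c_2\,\eta\sqrt k/\alpha^3$.* $\Box$

When $\eta$ is a fixed fraction of $\alpha$, this is $\Omega(\sqrt k/\alpha^2)$, the rate that [BNS+16] achieve, up to logarithms, on complete samples. The analyst in the proof uses two rounds of queries and has no private information.

## 4 Conclusion

**Applications:** A leaderboard of error $\alpha$ reports, after each submission, the best utility submitted so far to within $\alpha$ [BH15]. It yields a climber for $d=2$ and $\epsilon=10\alpha$. Submit $\mathrm{PE}_1$, then submit the neighbors of the current element in turn, and move as soon as a report exceeds the previous one by more than $3\alpha$. Each move goes to a new best element and gains more than $\alpha$. If neither neighbor causes a move, the best utility has risen by at most $10\alpha$.

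By Theorem 1, a leaderboard that accepts a sufficiently large multiple of $1/\alpha$ submissions, and tolerates censoring at a rate proportional to $\alpha$, needs $\tilde\Omega(\alpha^{-5/2})$ samples. No such leaderboard can improve on the exponent in the Shaky Ladder's error $n^{-2/5}$ [Har17].

**Contributions:** We have determined the worst-case sample cost of PALO's guarantee under censoring at every rate $\eta\le\epsilon/4$, up to a factor polylogarithmic in $1/\epsilon$. Up to that factor, censoring is free while $\eta\le\epsilon^{3/2}$. Beyond this point the cost grows linearly in $\eta$, until it reaches $\epsilon^{-5/2}\ln d$. The exact logarithmic factors remain open.

## A Proof of Theorems 1 and 3

The notation of this appendix is independent of Equation 1.

### A.1 Questionnaires

Fix $\zeta>0$. A *questionnaire* has finitely many stages, each offering at most $d$ answers. Every list $\mathbf a=(a_1,\dots,a_j)$ of answers to the first $j$ stages has a *test* $\phi_{\mathbf a}:\mathcal Q\to[-2,2]$. The answer $a_j$ is *correct* if $E[\phi_{\mathbf a}]>0$. Stage $j$ also has a *height* $\rho_j>0$. We call $Pr$ *admissible* if, for every $j$ and all earlier answers, the largest mean of a test at stage $j$ lies in $(\zeta,\rho_j]$.

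**Lemma 1** *If $\sum_j(\rho_j+2\zeta)\le1$, there is a landscape with $d$ transformations in which, for $\epsilon=\zeta/5$ and every admissible $Pr$, each valid climb spells out a complete list of correct answers.*

**Proof:** Let $H_j=\sum_{i\le j}(\rho_i+2\zeta)$. For each list $\mathbf a$ of length $j\ge0$, create an element $R_{\mathbf a}$ with constant score $H_j$. If $j\ge1$, also create $U_{\mathbf a}$, with score $H_{j-1}+\phi_{\mathbf a}(q)$. The neighbors of $R_{\mathbf a}$ are the elements $U_{\mathbf a'}$ where $\mathbf a'$ extends $\mathbf a$ by one answer. The only neighbor of $U_{\mathbf a}$ is $R_{\mathbf a}$. Unused transformations act as the identity, and the climb starts at $R_\emptyset$.

Under an admissible $Pr$, every element has a transformation of gain more than $\zeta$, except for the $R_{\mathbf a}$ with $\mathbf a$ complete. A step into $U_{\mathbf a}$ is an improvement exactly when the last answer of $\mathbf a$ is correct. All scores lie in $[-2,3]$, so rescaling them to $[0,1]$ proves the lemma. $\Box$

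### A.2 A Hard Questionnaire

Let $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. Let $\zeta\sqrt k\le1/50$ and $0<\eta\le\zeta$. There are two versions of the construction:

- the *wide* version has $d\ge k$, $\nu=\ln d$ and $\omega=1$;
- the *binary* version has $d=2$, $\nu=1$ and $\omega=\sqrt{\ln k}$.

Put $J=10^5$, $A=400$, and
$$w=\frac{12\zeta}{\nu\sqrt k},\qquad r^*=\frac{\eta}{100Jw},\qquad r=\lfloor r^*\rfloor,\qquad K=\Big\lceil\frac{k\nu}r\Big\rceil,\qquad M=Kr,\qquad b=\frac{2A^2\zeta}{\sqrt r},$$
where we assume $r\ge1$. Since $r\le k\nu/J$, we have
$$K\ge J,\qquad k\nu\le M\le2k\nu,\qquad 12\zeta\le w\sqrt{M\nu}\le17\zeta. \tag{2}$$
Also $b\sqrt r\le1$, as $k_0$ is large. Divide the $M$ coordinates into $K$ *groups* of size $r$, and write $x^{(i)}$ for the part of a vector $x$ in group $i$.

A query is a pair $(\kappa,y)$. Its *tag* $\kappa\in\mathbb R^M$ is $0$ or a signed basis vector $\pm\mathbf e_t$, and $y\in\{\pm1\}^M$.

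*Stages $j=1,\dots,k$* have height $45\omega\zeta$. Each answer $a$ has a vector $g_{j,a}\in\{\pm1\}^M$.

- In the wide version these vectors are independent and uniform, and the test is $\langle g_{j,a},\kappa\rangle-2\zeta$.
- In the binary version the $g_{j,1}$ are independent and uniform, $g_{j,2}=-g_{j,1}$, and the test is $\langle g_{j,a},\kappa\rangle+2\zeta$.

The first $k$ answers define $\hat x=\sum_jg_{j,a_j}$. Let $u_i=\hat x^{(i)}/\|\hat x^{(i)}\|$, or a fixed unit vector if $\hat x^{(i)}=0$. All norms are Euclidean.

*Stages $k+i$, for $i=1,\dots,K$,* have height $804\zeta$. Let $z_i(y)$ be $\langle u_i,y^{(i)}\rangle/A$ clipped to $[-1,1]$. The answers are $s_i=\pm1$, with test $2\zeta+s_iz_i(y)$.

**Lemma 2** *Let $c_1=(200JA^4)^{-2}$ and $n\le c_1r/\zeta^2$. There is a random choice of $Pr$ and of an $\eta$-censor, independent of the vectors $g$, with the following property. For every procedure that computes answers from $g$ and the log, with probability at least $0.9$, $Pr$ is admissible and some answer is incorrect.*

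**Proof:**

*The distribution.* Choose independently and uniformly:

- a set $I$ of $J$ groups, whose coordinates we call *secret*;
- signs $\sigma_1,\dots,\sigma_K$ and a vector $\xi\in\{\pm1\}^M$;
- a sign $x_t$ for each coordinate $t$ that is not secret.

Under $Pr$, the tag and the coordinates of $y$ are independent, and $E[y_t]=b\xi_t$. If $t$ is not secret, the tag $x_t\mathbf e_t$ has probability $w$. If $t$ is secret, both $\mathbf e_t$ and $-\mathbf e_t$ have probability $w$. The tag $0$ takes the remaining probability, which is positive because $(M+Jr)w\le24\zeta\sqrt k+\zeta/100<1$.

*The censor.* Let $Y_t\in\{\pm1\}^n$ list the values of $y_t$ in the sample. For each secret $t$, the censor computes a sign $\xi'_t$ as follows. Let $\pi$ be the posterior probability of the actual value of $\xi_t$ given $Y_t$, under the uniform prior. If $\pi>1/2$, put $\xi'_t=-\xi_t$ with probability $1-1/(2\pi)$. In all other cases put $\xi'_t=\xi_t$. Then $\xi'_t$ is uniform and independent of $Y_t$.

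The probability that $\xi'_t\ne\xi_t$ is half the total variation distance between the two possible laws of $Y_t$. Each of these laws has relative entropy at most $nb^2$ with respect to the uniform law. By Pinsker's inequality,
$$P[\xi'_t\ne\xi_t]\le b\sqrt n. \tag{3}$$

For $t$ in a secret group $i$, the censor sets $x_t=\sigma_i\xi'_t$ and erases every query with tag $-x_t\mathbf e_t$. The expected number of erasures is $nJrw\le\eta n/100$. If the number would exceed $\eta n$, which has probability at most $0.01$, the censor erases nothing. We analyze the censor that ignores its budget, and add $0.01$ at the end.

*The log hides $I$ and $\sigma$.* Given $(I,\sigma)$, the completed vector $x\in\{\pm1\}^M$ is uniform and independent of $Y=(Y_t)_t$, and the law of $Y$ does not depend on $(I,\sigma)$. The censor computes $x$ without looking at the tags. So, given $(I,\sigma,\xi,x,Y)$, each position of the log independently

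- shows the tag $x_t\mathbf e_t$ with probability $w$, for each of the $M$ coordinates $t$;
- is blank with probability $Jrw$;
- shows the tag $0$ otherwise.

This law depends only on $x$. Hence **the triple $(g,x,\text{log})$ is independent of $(I,\sigma)$.**

*Means of the tests.* The mean tag is $wx$ with the secret coordinates set to zero. Therefore
$$\big|E\langle g_{j,a},\kappa\rangle-w\langle g_{j,a},x\rangle\big|\le Jrw\le\zeta/100. \tag{4}$$

Next, fix a unit vector $u_i$ and let $X=\langle u_i,y^{(i)}\rangle$, whose mean is $b\langle u_i,\xi^{(i)}\rangle$. The remainder $X-Az_i$ is odd in $y$, and its absolute value is at most $X^2/(4A)$. Under the uniform law on $y^{(i)}$, it thus has mean $0$ and second moment at most $3/(16A^2)$. The $\chi^2$-divergence of the true law of $y^{(i)}$ from the uniform law is $(1+b^2)^r-1\le2b^2r$. By Cauchy–Schwarz, the true mean of the remainder is at most $b\sqrt r/A$ in absolute value. Dividing by $A$ gives
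$$\Big|E[z_i]-800\,\zeta\,\frac{\langle u_i,\xi^{(i)}\rangle}{\sqrt r}\Big|\le2\zeta. \tag{5}$$

*Typical vectors.* With probability at least $0.99$, the following three statements hold.

(a) $w|\langle g_{j,a},x\rangle|\le42\omega\zeta$ for all $j,a$.

(b) In the wide version, each stage $j\le k$ has an answer $a$ with $w\langle g_{j,a},x\rangle\ge4\zeta$. In the binary version, $w\sum_j|\langle g_{j,1},x\rangle|\ge6k\zeta$.

(c) $\|\hat x\|^2\le6kM$ for every choice of the first $k$ answers.

To see this, we show that each failure probability tends to $0$ as $k\to\infty$, uniformly in the other parameters. Since $x$ is independent of $g$, each $\langle g_{j,a},x\rangle$ is a sum of $M$ independent uniform signs.

For (a), Hoeffding's inequality shows that such a sum exceeds $\omega\sqrt{6M\nu}$ in absolute value with probability at most $2e^{-3\omega^2\nu}$. This is $2d^{-3}$ in the wide version and $2k^{-3}$ in the binary version. Take a union bound and use Equation 2.

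For (b) in the wide version, split the $M$ signs into $p=\lfloor(\ln d)/4\rfloor$ parts, each of size at least $\lfloor M/p\rfloor\ge4k$. By the central limit theorem, for large $k$ the sum of each part exceeds the square root of its size with probability at least $e^{-2}$. So with probability at least $d^{-1/2}$, the whole sum is at least $p\sqrt{\lfloor M/p\rfloor}\ge\frac13\sqrt{M\nu}$. By Equation 2, (b) fails with probability at most $ke^{-\sqrt d}\le ke^{-\sqrt k}$.

In the binary version, the variables $|\langle g_{j,1},x\rangle|/\sqrt M$ are independent, with second moment $1$ and fourth moment at most $3$. By Hölder's inequality their mean is at least $1/\sqrt3$. Chebyshev's inequality shows that their sum is at least $k/2$, except with probability $O(1/k)$. Equation 2 then gives (b).

For (c), fix the answers. The coordinates of $\hat x$ are independent sums of $k$ uniform signs, and comparison with Gaussian moments gives $E\exp(\hat x_t^2/(4k))\le\sqrt2$. Thus $P[\|\hat x\|^2>6kM]\le2^{M/2}e^{-3M/2}$. There are $d^k\le e^M$ choices of answers, so (c) fails with probability at most $e^{-0.15M}$.

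Statements (a) and (b), with Equations 4 and 5, make $Pr$ admissible. (In the binary version, and in the last $K$ stages of both versions, the two tests of a stage average to $2\zeta$, so the larger mean exceeds $\zeta$.)

*Correct answers record $x$.* Suppose (a)–(c) hold and the first $k$ answers are correct. By Equation 4, each $w\langle g_{j,a_j},x\rangle$ exceeds $1.99\zeta$ in the wide version. In the binary version it exceeds $-2.01\zeta$, and so is at least $w|\langle g_{j,1},x\rangle|-4.02\zeta$. In both versions,
$$\langle\hat x,x\rangle\ \ge\ k\zeta/w\ \ge\ \sqrt k\,M/24 .$$
As $\langle\hat x,x\rangle=\sum_i\|\hat x^{(i)}\|\langle u_i,x^{(i)}\rangle$, Cauchy–Schwarz and (c) give
$$\sum_{i=1}^K\max\{0,\langle u_i,x^{(i)}\rangle\}^2\ \ge\ \frac{\langle\hat x,x\rangle^2}{\|\hat x\|^2}\ \ge\ \frac{Kr}{3456}.$$
Each term is at most $r$. Hence the set
$$G=\{i:\langle u_i,x^{(i)}\rangle\ge\sqrt r/100\}$$
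has at least $(1/3456-10^{-4})K\ge10^{-4}K$ members.

*Correct answers reveal $\sigma$.* By Equation 3 and Markov's inequality, $\xi'$ and $\xi$ differ in more than $r/A^2$ secret coordinates with probability at most $JA^2b\sqrt n\le0.01$. Otherwise $\|\xi'^{(i)}-\xi^{(i)}\|\le\sqrt r/200$ for every $i\in I$. For $i\in G\cap I$ we then have
$$\sigma_i\langle u_i,\xi^{(i)}\rangle\ \ge\ \langle u_i,x^{(i)}\rangle-\sqrt r/200\ \ge\ \sqrt r/200 .$$
Equation 5 gives $\sigma_iE[z_i]\ge2\zeta$, so the answer $s_i=-\sigma_i$ is incorrect.

Outside the exceptional events above, a list of correct answers therefore satisfies
$$|G|\ge10^{-4}K\qquad\text{and}\qquad s_i=\sigma_i\ \text{ for all }i\in G\cap I. \tag{6}$$
But $G$ and the $s_i$ are determined by $g$, $x$, the log and the procedure's own coins, so they are independent of $(I,\sigma)$. Given $G$ and $s$ with $|G|\ge10^{-4}K$, the second condition in Equation 6 has probability
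$$E\big[2^{-|G\cap I|}\big]\le(1-10^{-4}/2)^J\le e^{-5}<0.01 .$$
Here we used that sampling with replacement, instead of without, can only increase the mean of a convex function of the sample sum [Hoe63, Theorem 4].

We have excluded four events: exceeding the budget, failure of (a)–(c), too many changed signs, and Equation 6. Their total probability is at most $0.04$. $\Box$

### A.3 Proof of Theorem 1

We first recall the standard bound for one step. Let $\mathcal Q=\{0,1\}^d$. Let $\mathrm{PE}_1$ have constant score $1/2$, and give it $d$ terminal neighbors, of which the $a$-th scores $q_a$. Under $Pr_a$ the coordinates are independent and fair, except that $E[q_a]=\frac12+2\epsilon$. The only valid climb then moves to neighbor $a$.

The likelihood ratio of $n$ draws against the uniform law has second moment $(1+16\epsilon^2)^n$. By Cauchy–Schwarz, a climber's success probability, averaged over $a$, is at most $\sqrt{e^{16\epsilon^2n}/d}$. For $n\le\ln d/(100\epsilon^2)$, this is at most $d^{-0.42}<3/4$. So $n^*>\ln d/(100\epsilon^2)$, even with no erasures.

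Now let $\eta>0$ and $\zeta=5\epsilon$. If $d\ge1/\epsilon$, use the wide version with $k=\lfloor1/(100\zeta)\rfloor$. Otherwise use the binary version with $k=\lfloor1/(100\zeta\sqrt{\ln(1/\epsilon)})\rfloor$. For small $\epsilon$, the conditions $k\ge k_0$ and $\zeta\sqrt k\le1/50$ hold. Up to absolute constants, $r^*/\zeta^2$ equals
$$\eta\,\epsilon^{-7/2}\ln d\quad\text{(wide)},\qquad\qquad \eta\,\epsilon^{-7/2}\ln^{-1/4}(1/\epsilon)\quad\text{(binary)}.$$
Since $\ln d<\ln(1/\epsilon)$ in the second case, it suffices to prove $n^*=\Omega(r^*/\zeta^2)$.

If $r^*<40\nu$, this follows from the one-step bound. Otherwise $r\ge r^*/2\ge20\nu$, so $K\le1+k/20$. For small $\epsilon$,
$$\sum_j(\rho_j+2\zeta)\ \le\ 47k\omega\zeta+806K\zeta\ \le\ 0.47+0.403+806\zeta\ \le\ 1 .$$
Lemma 1 thus gives a landscape for each value of $g$.

Let $n\le c_1r/\zeta^2$. For each $g$, take a climber with the largest success probability against the random distribution and censor of Lemma 2. Read answers off its output, completing them arbitrarily where necessary. Lemmas 1 and 2 show that these climbers succeed with probability at most $0.1$, on average over $g$. So for some $g$, every climber has success probability at most $0.1$ against some $Pr$ and some $\eta$-censor. Hence $n^*>c_1r^*/(2\zeta^2)$. $\Box$

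### A.4 Proof of Theorem 3

We may assume $\eta>0$. Use the binary version with $\zeta=2\alpha$ and with $\lfloor k/2\rfloor$ in place of $k$. Then $r^*/\zeta^2=\Theta(\eta\sqrt k/\alpha^3)$. If $r^*<1$, the claim follows from the usual $\Omega(\alpha^{-2})$ bound for estimating one mean.

Otherwise $K\le\lfloor k/2\rfloor$, so there are at most $k$ stages. The analyst asks for the means of the functions $\langle g_{j,1},\kappa\rangle$, and then for those of the $z_i$, rescaling each to $[0,1]$. It answers each stage according to the sign of the estimate, scaled back to $[-1,1]$. If the mechanism is accurate, every chosen test has mean at least $2\zeta-2\alpha>0$, so all answers are correct. Lemma 2 now forces $n>c_1r/\zeta^2\ge c_1r^*/(2\zeta^2)$. $\Box$

## B Proof of Theorem 2

We use the parameters of Equation 1, with $\epsilon^{3/2}/4\le\eta\le\epsilon/4$. They satisfy
$$L\ge5,\qquad k\le T_1<2k,\qquad \sum_iT_i<2T_1,\qquad \gamma T_1\le\tfrac12 .$$
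So every run makes at most $kL+2T_1\le N$ selections, and throughout the run $|h_i|\le\gamma T_i$ and $|\sum_ih_i|\le1$.

We also have $r=O(L^{5/2}\ell\,\eta\,\epsilon^{-3/2})$, $\ln(10/\eta)=O(L)$ and $\ell=O(L\ln(2d/\delta))$. These give the stated bound on $n=Ln_0$. The running time is clear from Figure 1.

Let $S=(q_1,\dots,q_n)$ be the sample before erasure, in shuffled order. Its entries are independent draws from $Pr$. Let $D$ be the set of erased positions, and let $P_Lf$ be the average of $f$ over block $L$ of $S$.

The *transcript* of a run lists the outcomes of its selections. It determines the elements visited and the functions $h_i$. We implement the selections with independent *coins*, one uniform variable for each selection.

### B.1 Counting Transcripts

An outcome other than "stop" is described by the number of its selection and one of at most $2d$ labels. A list of at most $T$ such outcomes can therefore take at most $(2dN+1)^T\le e^{T\ell}$ values. A block $i\ge2$ is read only by links $i-1$ and $i$. Given the coins, a run can be replayed without certain blocks if we are told the outcomes other than "stop" on the links that read them. This gives three bounds.

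(C1) There are at most $e^{3T_1\ell}$ transcripts in all.

(C2) Given the coins and all blocks except $i$ and $i+1$, at most $e^{4T_i\ell}$ transcripts are possible. For $i=1$ this follows from (C1). For $i\ge2$, links $i-1$, $i$ and $i+1$ make at most $3.5\,T_i$ updates.

(C3) Given the coins and all blocks except $L$, at most $e^{2\ell}$ transcripts are possible.

### B.2 The Last Block Is Not Overfitted

Call a transcript *bad for $S$* if $|P_Lf-E[f]|>\gamma$ for some $f$ in one of the sets $F$ formed during the run.

**Lemma 3** *The transcript is bad for $S$ with probability at most $e^{-\ell}$.*

**Proof:** For $v\in\mathbb R^n$, let $Q_v(\mathbf a\mid S)$ be the probability of the transcript $\mathbf a$ when each $\tilde P_if$ in Figure 1 is replaced by $n_0^{-1}\sum_{p\in\text{block }i}v_pf(q_p)$. Given $S$ and $D$, the actual run has $v=\mathbf1-\mathbf1_D$.

First let $v$ be fixed in advance. Then (C3) applies to the weighted run. Each transcript involves at most $2dk\le e^\ell$ functions, including both signs of each. Hoeffding's inequality on block $L$ gives
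$$E_S\sum_{\mathbf a\text{ bad for }S}Q_v(\mathbf a\mid S)\ \le\ \exp(3\ell-n_0\gamma^2/2). \tag{7}$$

To handle the censor, we sparsify $D$ by Maurey's sampling method [Pis81]. Fix $S$, $D$ and $\mathbf a$. Draw $p_1,\dots,p_r$ independently, each equal to any given member of $D$ with probability $1/(\eta n)$, and to $0$ with the remaining probability. With $\mathbf e_0=0$, put
$$v(\mathbf p)=\mathbf1-\frac{\eta n}r\sum_{s=1}^r\mathbf e_{p_s},\qquad\text{so that}\qquad E_{\mathbf p}\,v(\mathbf p)=\bar v:=\mathbf1-\mathbf1_D .$$

Consider one selection in $\mathbf a$. The value $V_o(v)$ of each option $o$ is an affine function of $v$, in which each $v_p$ has a coefficient of absolute value at most $2/n_0$. So $V_o(v(\mathbf p))$ has mean $V_o(\bar v)$. Apart from a constant, it is a sum of $r$ independent terms, each in an interval of length $4\eta L/r$. Jensen's inequality and Hoeffding's lemma give
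$$E_{\mathbf p}\ln\sum_oe^{\beta V_o(v(\mathbf p))}\ \le\ \ln\sum_oE_{\mathbf p}\,e^{\beta V_o(v(\mathbf p))}\ \le\ \ln\sum_oe^{\beta V_o(\bar v)}+\frac{2\beta^2\eta^2L^2}r .$$

The log-probability of the selected option is $\beta$ times its value, minus the logarithm of this normalizing sum. Add over the at most $N$ selections and use $r^2\ge N\beta^2\eta^2L^2$. This yields
$$E_{\mathbf p}\ln Q_{v(\mathbf p)}(\mathbf a\mid S)\ \ge\ \ln Q_{\bar v}(\mathbf a\mid S)-2r .$$
By Jensen's inequality again, $Q_{\bar v}(\mathbf a\mid S)\le e^{2r}E_{\mathbf p}\,Q_{v(\mathbf p)}(\mathbf a\mid S)$.

Let $\mu(0)=1$ and $\mu(p)=1/(\eta n)$ for $1\le p\le n$. This measure has total mass $1+1/\eta$, and it dominates the law of $p_s$ whatever $D$ is. Therefore
$$Q_{\mathbf1-\mathbf1_D}(\mathbf a\mid S)\ \le\ e^{2r}\sum_{\mathbf p\in\{0,\dots,n\}^r}\mu(p_1)\cdots\mu(p_r)\,Q_{v(\mathbf p)}(\mathbf a\mid S).$$
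The right side does not involve $D$. Sum over the bad transcripts, average over $S$, and apply Equation 7 to each $v(\mathbf p)$. Since $e^2(1+1/\eta)\le10/\eta$, the probability of a bad transcript is at most $(10/\eta)^r\exp(3\ell-n_0\gamma^2/2)\le e^{-\ell}$. $\Box$

### B.3 The Links Need Few Updates

Define the potential
$$\Psi_i(h)=\tilde P_{i+1}h-\tilde P_ih-\tfrac12\tilde P_1(h^2).$$
We bound it by symmetrization with a quadratic offset, as in [LRS15].

**Lemma 4** *With probability at least $1-3Le^{-\ell}$, the functions $h_i$ at the end of the run satisfy $\Psi_i(h_i)<T_i\gamma^2/2$ for all $i$.*

**Proof:** Fix the log before shuffling, and fix the coins. Given two different blocks $l$ and $l'$, pair their entries by position. Condition on the unordered pairs and on all other blocks. The orientations of the pairs are then independent and uniform. For any function $\psi$ fixed by this conditioning and any $B>0$, Hoeffding's inequality shows that
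$$\tilde P_{l'}\psi-\tilde P_l\psi\ \le\ 2\sqrt{\frac B{n_0}\big(\tilde P_l(\psi^2)+\tilde P_{l'}(\psi^2)\big)}$$
except with probability $e^{-B}$.

Apply this to blocks $i$ and $i+1$, with $\psi=h_i$ and $B=5T_i\ell$, taking a union bound over the transcripts in (C2). Using $2\sqrt{XY}\le X/12+12Y$, we get, except with probability $e^{-\ell}$,
$$\tilde P_{i+1}h_i-\tilde P_ih_i\ \le\ \tfrac1{12}\big(\tilde P_i(h_i^2)+\tilde P_{i+1}(h_i^2)\big)+\frac{60\,T_i\ell}{n_0}.$$

Next let $l\in\{i,i+1\}$ with $l\ne1$. Apply the same inequality to blocks $1$ and $l$, with $\psi=h_i^2$ and $B=4T_1\ell$, taking a union bound over the transcripts in (C1). Here $\psi^2\le(\gamma T_i)^2h_i^2$ and $B(\gamma T_i)^2\le T_i\ell$. So, except with probability $e^{-\ell}$,
$$\tilde P_l(h_i^2)-\tilde P_1(h_i^2)\ \le\ \tfrac12\big(\tilde P_l(h_i^2)+\tilde P_1(h_i^2)\big)+\frac{2T_i\ell}{n_0}.$$
This rearranges to $\tilde P_l(h_i^2)\le3\tilde P_1(h_i^2)+4T_i\ell/n_0$, which also holds trivially for $l=1$.

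Combining these bounds gives $\Psi_i(h_i)\le61\,T_i\ell/n_0<T_i\gamma^2/2$. There are fewer than $3L$ exceptional events. $\Box$

### B.4 The Climb Is Valid

Assume that the transcript is not bad for $S$, that the conclusion of Lemma 4 holds, and also that:

- Every selected option has value within $\gamma$ of the best available. Each option that does not has probability at most $e^{-\beta\gamma}=e^{-\ell}$, so this fails with probability at most $2dNe^{-\ell}$.
- The fraction of blanks in block $L$ is at most $|D|/n+\gamma$. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $e^{-2n_0\gamma^2}\le e^{-\ell}$.

The four assumptions fail with total probability at most $(2dN+3L+2)e^{-\ell}\le\delta$.

When link $i$ selects $f$, the value of $f$ is at least $\gamma$. The update then raises the potential by
$$\Psi_i(h_i+\gamma f)-\Psi_i(h_i)=\gamma\big(\tilde P_{i+1}f-\tilde P_if-\tilde P_1(h_if)\big)-\frac{\gamma^2}2\tilde P_1(f^2)\ \ge\ \frac{\gamma^2}2 .$$
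As $\Psi_i(0)=0$, Lemma 4 shows that no link reaches $T_i$ updates. So no link aborts.

When link $i$ selects "stop", every $f\in F$ has value at most $3\gamma$. Since $F=-F$, every $f\in F$ also has value at least $-3\gamma$. The other links do not change these values. Summing over the links, we find that when RELAY chooses its move,
$$\Big|\tilde P_1\Big(\big(1+\textstyle\sum_ih_i\big)f\Big)-\tilde P_Lf\Big|\le3L\gamma\qquad\text{for all }f\in F.$$
Moreover, $|\tilde P_Lf-P_Lf|\le|D|/n+\gamma$ and $|P_Lf-E[f]|\le\gamma$. The selection of the move loses at most another $\gamma$, and $(3L+3)\gamma\le\epsilon/8$. Hence
$$\begin{aligned}&\text{each move has gain at least }\ 3\epsilon/8-|D|/n;\\ &\text{when RELAY returns, every gain is at most }\ 5\epsilon/8+|D|/n.\end{aligned} \tag{8}$$

Since $|D|/n\le\epsilon/4$, each move gains at least $\epsilon/8$. Utilities lie in $[0,1]$, so there are at most $8/\epsilon<k$ moves, and RELAY returns before its outer loop ends. No transformation of the returned element has gain more than $7\epsilon/8$. The climb is therefore valid. $\Box$
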